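\documentclass[conference]{IEEEtran}

\usepackage[cmex10]{amsmath}
\usepackage{amsthm, amssymb}
\usepackage[T1]{fontenc}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}

\newcommand{\F}{\mathbb{F}}
\newcommand{\USC}{\mathrm{USC}}
\newcommand{\UIC}{\mathrm{UIC}}
\newcommand{\Bin}{\mathrm{Bin}}

\begin{document}
\sloppy

\title{On Unique Decoding from Insertions at a Given Levenshtein Distance}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how likely a $q$-ary codeword of length $n$ is to be uniquely decodable after $t$ insertions when another codeword lies at Levenshtein distance $2d$. Mazooji found the minimum intersection of two insertion balls with no constraint on the distance, and asked for the minimum at a given distance.

We prove a closed-form lower bound for all parameters, which reduces to Mazooji's formula at $d=n$. It is the exact minimum for every $t$ when $q\ge n-d+2$, and for every $q\ge2$ when $t\le0.09n$. For fixed $q$ and $n\to\infty$, the resulting bound on the probability of unique decoding from a uniformly random supersequence is tight up to an additive $o(1)$, except possibly when both $d=\Theta(\sqrt n)$ and $t=(q-1)n+O(\sqrt n)$. We also prove a distance-dependent bound for random insertions made one at a time. It is exact when $q\ge\min(n,t+1)-d+2$, and it gives the asymptotics of the least failure probability when $q,d$ are fixed and $t=o(n)$.
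\end{abstract}

\section{Introduction}

Insertion errors arise in synchronization and in DNA storage, and their effect on a code depends on how the insertion balls of the codewords intersect. The largest possible intersection was found by Levenshtein \cite{Lev}, and under a distance constraint by Sala, Gabrys, Schoeny and Dolecek \cite{Sala}. Further upper bounds appear in \cite{SunGe}, \cite{Lin}. The smallest possible intersection was found by Mazooji \cite{Maz}, who used it to bound the probability of unique decoding beyond the error-correction guarantee.

We work with the two insertion channels of \cite{Maz}. The \textit{uniform $t$-supersequence channel} $\USC_t$ returns a uniformly random supersequence of length $n+t$ of the length $n$ input. The \textit{uniform $t$-insertion channel} $\UIC_t$ inserts a uniformly random symbol at a uniformly random position, $t$ times in succession.

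The general bounds of \cite{Maz} for these channels are attained by two words with no symbol in common, and they equal $1$ whenever $t<n$. For this reason, \cite[Section III-A]{Maz} asks for the minimum intersection, and the corresponding tight bound, when the two words are at a prescribed distance $2d$. One lower bound is immediate: the intersection contains the ball of radius $t-d$ around a shortest common supersequence. The closest earlier results that we know concern a fixed number of insertions. Ye, Liu, Zhang and Ge \cite{Ye} classified the intersection sizes for $q=2$, $d=1$, $t=2$, where the smallest is the size $n+3$ of that ball. Alon, Bourla, Graham, He and Kravitz \cite{Alon} showed that most pairs of long words at a fixed distance have only one shortest common supersequence, which is the case $t=d$.

In this paper we prove a lower bound for all lengths, distances, radii and alphabets. It answers Mazooji's question exactly for every $t$ if $q\ge n-d+2$, and for every $q$ if $t\le\max(0.09,\,1-e/\sqrt q)\,n$. For $t<n$ the bound is the size of the ball above, and the contribution is to show that it is attained in these ranges. For $t\ge n>d$ it is strictly larger than both that ball and the minimum in \cite{Maz}. For a fixed alphabet and larger $t$ we do not obtain the exact minimum. There we determine the best probability of unique decoding for $\USC_t$ up to $o(1)$, unless both $d=\Theta(\sqrt n)$ and $t=(q-1)n+O(\sqrt n)$.

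As in \cite{Sala} and \cite{Maz}, our lower bound is proved by induction on Levenshtein's recursion. Its form is suggested by the classical reflection principle for lattice paths. For small alphabets we use the fact, due to Haeupler and Shahrasbi \cite{HS}, that a random word has no long off-diagonal matching with itself.

Section II fixes notation. Section III gives the bounds for both channels and then studies their tightness over small alphabets. Section IV compares them with earlier bounds and lists what remains open, and Section V concludes. The longer proofs are in the appendix.

\section{Preliminaries}

The alphabet is $\F_q=\{0,\ldots,q-1\}$ with $q\ge2$. For a word $X=x_1\cdots x_n$ we write $X'=x_2\cdots x_n$, and $a^n$ denotes $n$ copies of the symbol $a$. A word \textit{contains} $X$ if it has $X$ as a subsequence. We use the convention $0^0=1$ for numbers, and $\binom nk=0$ unless $0\le k\le n$.

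The insertion ball $I_t(X)$ is the set of words of length $|X|+t$ that contain $X$. For $|X|=m$ and $N=m+t$, its size is \cite{Lev}
\[ I_t(m,q)=V_N(m):=\sum_{i=m}^{N}\binom Ni(q-1)^{N-i}, \]
which is $0$ if $t<0$. We write $Q_N(X,Y)$ for the number of words of length $N$ that contain both $X$ and $Y$, so that
\[ Q_N(X,Y)=|I_{N-|X|}(X)\cap I_{N-|Y|}(Y)|. \]

Let $L(X,Y)$ be the length of a longest common subsequence. The Levenshtein distance is $d_L(X,Y)=|X|+|Y|-2L(X,Y)$, and a shortest common supersequence has length $|X|+|Y|-L(X,Y)$.

A \textit{coincidence} of $(X,Y)$ is a pair $(i,j)$ with $x_i=y_j$. We call $(X,Y)$ an \textit{$\ell$-overlap pair} if $X=ZA$ and $Y=BZ$ with $|Z|=\ell$, and the only coincidences are $(i,|B|+i)$ for $1\le i\le\ell$. Such a pair has $L(X,Y)=\ell$. If $q\ge\ell+2$, we obtain one with any lengths $n_1,n_2\ge\ell$ by taking $Z=2\,3\cdots(\ell+1)$, $A=0^{n_1-\ell}$ and $B=1^{n_2-\ell}$.

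To \textit{scan} a word $W$ for $X$, we read $W$ from left to right while keeping a \textit{pointer} $i$, initially $0$. The pointer advances when $i<|X|$ and the symbol read equals the \textit{sought} symbol $x_{i+1}$. The word $W$ contains $X$ exactly when the pointer reaches $|X|$.

As in \cite{Maz}, $f_K(c,C)$ is the probability that the output of channel $K$ on input $c\in C$ contains no other codeword. The quantity $B_d(n,q,K)$ is the maximum of $f_K(c,C)$ over all $C\subseteq\F_q^n$ and all $c\in C$ that have a codeword at distance $2d$. Removing other codewords cannot decrease $f_K(c,C)$, so the maximum is attained with $|C|=2$. In statements about channels, $t\ge1$ and $1\le d\le n$.

\section{Bounds for Insertions}

\subsection{General Bounds}

Our starting point is the following recursion, which comes from classifying common supersequences by their first symbol.

\begin{lemma}[Levenshtein \cite{Lev}]\label{lem:rec}
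Let $X,Y$ be nonempty and $N\ge1$. If $x_1=y_1$, then
\[ Q_N(X,Y)=Q_{N-1}(X',Y')+(q-1)Q_{N-1}(X,Y). \]
If $x_1\ne y_1$, then
\begin{align*}
Q_N(X,Y)={}&Q_{N-1}(X',Y)+Q_{N-1}(X,Y')\\
&+(q-2)Q_{N-1}(X,Y).
\end{align*}
\end{lemma}

Let $P_N(n_1,n_2)=Q_N(0^{n_1},1^{n_2})$ be the number of words of length $N$ with at least $n_1$ zeros and at least $n_2$ ones:
\[ P_N(n_1,n_2)=\sum_{k=n_1+n_2}^{N}\binom Nk(q-2)^{N-k}\sum_{i=n_1}^{k-n_2}\binom ki. \]
Theorem 1 of \cite{Maz} says that this is the minimum of $Q_N(X,Y)$ over all words of lengths $n_1,n_2$. For $0\le\ell\le\min(n_1,n_2)$, put $s=n_1+n_2-\ell$ and define
\[ \Phi_N(n_1,n_2,\ell)=V_N(s)+P_N(n_1,n_2)-P_N(s,\ell). \]
Our main result is the following.

\begin{theorem}\label{thm:main}
If $X\in\F_q^{n_1}$ and $Y\in\F_q^{n_2}$ satisfy $L(X,Y)\ge\ell$, then for every $N\ge0$,
\[ Q_N(X,Y)\ge\Phi_N(n_1,n_2,\ell). \]
Equality holds for every $\ell$-overlap pair, so the bound is the exact minimum when $q\ge\ell+2$. Conversely, if $\ell<\min(n_1,n_2)$ and $N\ge n_1+n_2-1$, then equality is possible only when $q\ge\ell+2$.
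\end{theorem}

Since $P_N(s,0)=V_N(s)$, the case $\ell=0$ is the theorem of \cite{Maz}. The proof is in the appendix. It shows that $\Phi$ satisfies the second recursion of Lemma \ref{lem:rec} exactly, and the first with an error of the right sign.

We define the \textit{minimum intersection at distance $2d$} as
\[ \mu_q(n,d,t)=\min_{\substack{X,Y\in\F_q^n\\ d_L(X,Y)=2d}}|I_t(X)\cap I_t(Y)|, \]
and write $\phi_q(n,d,t)=\Phi_{n+t}(n,n,n-d)$. With $N=n+t$,
\begin{align}
&\phi_q(n,d,t)=I_{t-d}(n+d,q)\nonumber\\
&\ +\sum_{k=2n}^{N}\binom Nk(q-2)^{N-k}\sum_{i=n}^{k-n}\left[\binom ki-\binom k{i+d}\right].\label{eq:phi}
\end{align}
Each inner sum is positive, because it compares the $k-2n+1$ largest coefficients $\binom ki$ with a different set of equally many. Also $V_N(s)\ge P_N(s,\ell)$. Hence
\begin{equation}\label{eq:both}
\phi_q(n,d,t)\ge\max\{V_N(n+d),\,P_N(n,n)\}.
\end{equation}

\begin{theorem}\label{thm:USC}
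For all $n,q,d,t$,
\begin{equation}\label{eq:USC}
B_d(n,q,\USC_t)\le1-\frac{\phi_q(n,d,t)}{I_t(n,q)}.
\end{equation}
Equality holds if $q\ge n-d+2$. When $t\ge n-1$, it holds only if $q\ge n-d+2$.
\end{theorem}

\begin{IEEEproof}
For the code $\{X,Y\}$ and input $X$, decoding fails exactly on $I_t(X)\cap I_t(Y)$. Thus
\begin{equation}\label{eq:Bmu}
B_d(n,q,\USC_t)=1-\mu_q(n,d,t)/I_t(n,q).
\end{equation}
Now apply Theorem \ref{thm:main} with $\ell=n-d$.
\end{IEEEproof}

For $\UIC_t$ we count a different object. A \textit{wildcard} is a symbol that may stand for any letter. Among the $\binom{|X|+r}{r}$ interleavings of $X$ with $r$ wildcards, let $G_r(X,Y)$ be the number that contain $Y$. This number depends only on the lengths and the coincidences of $(X,Y)$.

\begin{lemma}\label{lem:wild}
Let $|X|=n_1$, $|Y|=n_2$, $0\le\ell\le L(X,Y)$ and $b=n_2-\ell$. For $0\le r\le n_2$,
\[ G_r(X,Y)\ge\binom{n_1+r}{r-b}. \]
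Equality holds for $\ell$-overlap pairs when $r<n_2$.
\end{lemma}

\begin{IEEEproof}
If $r=n_2$, every interleaving contains $Y$, and $\binom{n_1+n_2}{n_2}\ge\binom{n_1+n_2}{\ell}$. Let $r<n_2$. If $b=0$, both sides equal $\binom{n_1+r}{r}$. If $b\ge1$ and either $\ell=0$ or $r=0$, the right side is $0$, and so is the left side for an $\ell$-overlap pair.

For $r,\ell,b\ge1$ we use induction on $n_1+r$. Scanning the first symbol of an interleaving gives
\[ G_r(X,Y)=G_{r-1}(X,Y')+G_r(X',Y^*), \]
where $Y^*=Y'$ if $x_1=y_1$, and $Y^*=Y$ otherwise. Put
\[ \alpha=\binom{n_1+r-1}{r-b-1},\qquad \beta=\binom{n_1+r-1}{r-b}. \]
Each of $L(X,Y')$, $L(X',Y)$ and $L(X',Y')$ is at least $\ell-1$. If $x_1=y_1$, or if $x_1\ne y_1$ and $L(X',Y)\ge\ell$, the two terms are at least $\alpha$ and $\beta$, respectively. In the remaining case $x_1\ne y_1$ and $L(X,Y')\ge\ell$, and they are at least $\beta$ and $\alpha$. Pascal's rule gives the inequality.

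An $\ell$-overlap pair falls in the last case. There $(X,Y')$ is an $\ell$-overlap pair and $(X',Y)$ is an $(\ell-1)$-overlap pair, so equality is inherited.
\end{IEEEproof}

\begin{theorem}\label{thm:UIC}
Let $\pi_r=\binom rd/\binom{n+d}{d}$ for $r<n$, and $\pi_r=1$ for $r\ge n$. For all $n,q,d,t$,
\[ B_d(n,q,\UIC_t)\le1-\sum_{r=0}^t\binom tr\frac{(q-1)^{t-r}}{q^t}\,\pi_r, \]
with equality if $q\ge\min(n,t+1)-d+2$. For $t<n$ the right side equals
\[ 1-\frac{\binom td}{q^d\binom{n+d}{d}}. \]
\end{theorem}

\begin{IEEEproof}
Let $X$ be sent and let $d_L(X,Y)=2d$. The inserted symbols are independent and uniform, and they occupy a uniformly random $t$-subset of the $n+t$ output positions. Scan the output for $Y$, taking the sought symbol to be $0$ once $Y$ is complete. Call an inserted symbol \textit{useful} if it equals the sought symbol. This has probability $1/q$, whatever the positions and the earlier symbols are.

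The number $r$ of useful symbols is therefore $\Bin(t,1/q)$, and given $r$, their interleaving with $X$ is uniform. The outcome of the scan is unchanged if we replace the useful symbols by wildcards and delete the other inserted symbols. So the output contains $Y$ with probability
\begin{equation}\label{eq:mix}
\sum_{r=0}^t\binom tr\frac{(q-1)^{t-r}}{q^t}\cdot\frac{G_r(X,Y)}{\binom{n+r}{r}}.
\end{equation}
The last fraction is $1$ for $r\ge n$. For $r<n$, Lemma \ref{lem:wild} bounds it below by $\binom{n+r}{r-d}/\binom{n+r}{r}=\pi_r$. This proves the inequality, and the form for $t<n$ follows from $\mathbb E\binom rd=\binom tdq^{-d}$.

An $(n-d)$-overlap pair gives equality when $q\ge n-d+2$, and both sides are $1$ when $t<d$. It remains to treat $d\le t<d+p$, where $p=q-2\ge1$. Let $Z$ have length $n-d$ and repeat $2,3,\ldots,q-1$ cyclically. The words $X=Z0^d$ and $Y=1^dZ$ are at distance $2d$.

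An embedding of $Y$ in an interleaving uses $d$ wildcards for $1^d$. Suppose it matches $z_j$ in $Y$ to $z_i$ in $X$ with $i\ne j$. Then $|i-j|\ge p$, so at least $p$ further wildcards are needed, after this match if $i>j$ and before it if $i<j$. This is impossible for $r\le t$. Hence $G_r(X,Y)$ has the same value as for an $(n-d)$-overlap pair over a larger alphabet, and equality follows.
\end{IEEEproof}

\subsection{Bounds for Small Alphabets}

In this subsection we study the tightness of the bounds over alphabets that are too small for overlap pairs, including the binary alphabet.

Let $W$ contain two words $X,Y\in\F_q^n$, and scan $W$ for both at once. Call a step \textit{joint} if both pointers advance, and let $J(W)$ be the number of joint steps. Each pointer advances $n$ times, and the symbols read at joint steps form a common subsequence. Therefore
\begin{equation}\label{eq:J}
2n-|W|\le J(W)\le L(X,Y).
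\end{equation}
The next lemma supplies a substitute for overlap pairs. The union bound in its proof is the self-matching argument of \cite[Section 6]{HS}.

\begin{lemma}\label{lem:pair}
Let $0\le h<n$ be an integer with $\binom nh^2<q^{n-h}$. For every $1\le d\le n$ there are $X,Y\in\F_q^n$ at distance $2d$, and a common supersequence $S$ of length $n+d$, such that every common supersequence $W$ that does not contain $S$ has $J(W)<n-h$.
\end{lemma}

\begin{IEEEproof}
If $d>h$, any pair at distance $2d$ works by \eqref{eq:J}, for example $0^n$ and $0^{n-d}1^d$. Let $d\le h$ and $k=n-h$, and choose $S=s_1\cdots s_{n+d}$ uniformly at random. Consider indices
\[ d<i_1<\cdots<i_k\le n+d,\quad 1\le j_1<\cdots<j_k\le n, \]
with $j_r<i_r$ for all $r$. Revealing $S$ from left to right shows that the equalities $s_{i_r}=s_{j_r}$ all hold with probability $q^{-k}$. There are at most $\binom nk^2<q^k$ choices of indices, so we can fix an $S$ for which no choice satisfies all the equalities. Put
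\[ X=s_{d+1}\cdots s_{d+n},\qquad Y=s_1\cdots s_n. \]

Let $W$ contain $X$ and $Y$, and let $\xi_m,\eta_m$ be the pointers for $X,Y$ after $m$ symbols. The \textit{lag} $d+\xi_m-\eta_m$ starts at $d$ and changes by at most one per step. Suppose it is $0$ at time $m$. Then the first $m$ symbols of $W$ contain $s_1\cdots s_{\eta_m}$. The other symbols contain the rest of $X$, which is $s_{\eta_m+1}\cdots s_{n+d}$. So $W$ contains $S$.

If $W$ does not contain $S$, the lag is thus always positive. Each joint step then gives $s_{d+\xi_m}=s_{\eta_m}$ with $\eta_m<d+\xi_m$, and the choice of $S$ forces $J(W)<k$.

Finally, a common supersequence of length less than $n+d$ could not contain $S$, yet by \eqref{eq:J} it would have $J(W)>n-d\ge k$. So $S$ is a shortest one, and $d_L(X,Y)=2d$.
\end{IEEEproof}

\begin{theorem}\label{thm:exact}
Suppose that $t<n$ and $\binom nt^2<q^{n-t}$. Then for every $1\le d\le n$,
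\[ \mu_q(n,d,t)=\phi_q(n,d,t)=I_{t-d}(n+d,q), \]
and equality holds in \eqref{eq:USC}. The hypothesis holds for every $q\ge2$ if $t\le0.09n$, and it also holds if $t\le(1-e/\sqrt q)n$.
\end{theorem}

\begin{IEEEproof}
Apply Lemma \ref{lem:pair} with $h=t$. By \eqref{eq:J}, every common supersequence $W$ of length $n+t$ has $J(W)\ge n-t$, and so contains $S$. Hence $\mu_q(n,d,t)\le I_{t-d}(n+d,q)$. Theorem \ref{thm:main} and \eqref{eq:phi} give the reverse inequality.

Let $H$ be the binary entropy function. For $t\le0.09n$,
\[ \binom nt^2\le2^{2H(0.09)n}<2^{0.88n}<q^{n-t}. \]
For $k=n-t\ge en/\sqrt q$, we have $\binom nk^2<(en/k)^{2k}\le q^k$.
\end{IEEEproof}

For larger $t$, some common supersequences may avoid $S$. The following Chernoff-type estimate shows that they are rare when $t$ is sufficiently far below $(q-1)n$.

\begin{lemma}\label{lem:tilt}
Let $X,Y\in\F_q^n$, $1\le t<(q-1)n$, $0\le h\le n$, and $u=\ln((q-1)n/t)$. The number of $W\in I_t(X)\cap I_t(Y)$ with $J(W)\le n-h$ is at most
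\[ 4e^{2u\sqrt n}\cosh(u/2)^{-2h}\,I_t(n,q). \]
\end{lemma}

\begin{IEEEproof}
Put $N=n+t$, $\theta=e^u>1$ and $\lambda=(1+\theta)/2$, so that $\lambda^2/\theta=\cosh(u/2)^2$. Give a step of the scan weight $1$, $\lambda$ or $\theta$ according to whether zero, one or two pointers advance. The weight of a word is the product of the weights of its steps.

If the two sought symbols are equal, the weights of the $q$ possible next steps sum to $q-1+\theta$. If they differ, the sum is $q-2+2\lambda$, which is the same number. If a pointer has finished, the sum is smaller. So the words of length $N$ have total weight at most $(q-1+\theta)^N$.

Each word that we are counting has weight
\[ \theta^{J(W)}\lambda^{2(n-J(W))}\ge\theta^n\cosh(u/2)^{2h}. \]
Their number is thus at most $(q-1+\theta)^N\theta^{-n}\cosh(u/2)^{-2h}$.

Let $R\sim\Bin(N,n/N)$. Since $\theta/(q-1+\theta)=n/N$,
\[ I_t(n,q)=(q-1+\theta)^N\,\mathbb E\big[\theta^{-R}\mathbf 1_{R\ge n}\big]. \]
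When the mean of a binomial distribution is an integer, it is also a median \cite{KB}, so $\Pr(R\ge n)\ge1/2$. The variance of $R$ is at most $n$, so Chebyshev's inequality gives $\Pr(R>n+2\sqrt n)\le1/4$. The expectation above is therefore at least $\theta^{-n-2\sqrt n}/4$, which proves the lemma.
\end{IEEEproof}

\begin{theorem}\label{thm:asym}
Fix $q\ge2$.

(a) For every $\varepsilon>0$ there is a $\delta>0$ such that, for all large $n$, all $t\le(q-1-\varepsilon)n$ and all $1\le d\le\delta n$,
\begin{align*}
I_{t-d}(n+d,q)&\le\mu_q(n,d,t)\\
&\le(1+e^{-\delta n})\,I_{t-d}(n+d,q).
\end{align*}

(b) Let $n\to\infty$, with $d$ and $t$ depending on $n$ so that
\[ \frac{|t-(q-1)n|}{\sqrt n}+\frac d{\sqrt n}+\frac{\sqrt n}d\to\infty. \]
Then
\[ B_d(n,q,\USC_t)=1-\frac{\phi_q(n,d,t)}{I_t(n,q)}+o(1). \]
\end{theorem}

The proof is in the appendix. It combines Lemmas \ref{lem:pair} and \ref{lem:tilt}, and uses a second construction when $t$ is close to $(q-1)n$. For a fixed distance, the limit has a simple form.

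\begin{cor}\label{cor:limit}
For fixed $q,d$, if $n\to\infty$ and $t/n\to\tau\in[0,\infty)$, then
\[ B_d(n,q,\USC_t)\to1-\min\Big(1,\frac\tau{q-1}\Big)^d. \]
\end{cor}

\begin{IEEEproof}
Let $N=n+t$ and $a_i=\binom Ni(q-1)^{N-i}$. The ratio
\begin{equation}\label{eq:ratio}
\frac{a_{i+1}}{a_i}=\frac{N-i}{(i+1)(q-1)}
\end{equation}
decreases in $i$, and it tends to $\rho=\tau/(q-1)$ when $i-n$ is fixed. If $\rho<1$, dominated convergence gives $V_N(n+d)/V_N(n)\to\rho^d$, and we apply Theorem \ref{thm:asym}(a) and \eqref{eq:Bmu}. If $\rho\ge1$, the first $d$ terms are a vanishing fraction of $\sum_{i\ge n}a_i$. Then $V_N(n+d)/V_N(n)\to1$, and we apply \eqref{eq:both} and \eqref{eq:USC}.
\end{IEEEproof}

The bound of Theorem \ref{thm:UIC} is also asymptotically tight over every fixed alphabet when $d$ is fixed and $t=o(n)$. We prove this in the appendix in the following form.

\begin{theorem}\label{thm:UICsmall}
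For $d\le t\le n/100$,
\[ 1-B_d(n,q,\UIC_t)=\big(1+O(t/n)\big)\frac{\binom td}{q^d\binom{n+d}{d}}, \]
where the implied constant depends only on $q$ and $d$.
\end{theorem}

\section{Observations}

A small example separates the three lower bounds. Take $q=3$, $n=t=2$ and $d=1$. The bound of \cite{Maz} on the intersection is $6$, the ball around a shortest common supersequence has size $9$, and $\phi_3(2,1,2)=11$. The pair $20$, $12$ attains this value. Its common supersequences of length $4$ are the nine words containing $120$, together with $2012$ and $2102$.

The difference persists for long words. For $q=2$ and $t=\lfloor n/2\rfloor$, the general bound of \cite{Maz} for $\USC_t$ is $1$. By Corollary \ref{cor:limit}, the tight bound at a fixed distance $2d$ tends to $1-2^{-d}$.

It was also suggested in \cite{Maz} that the minimum intersection should grow as the distance decreases. By Lemma \ref{lem:phi}(b) below, this is true wherever we have shown that $\mu_q=\phi_q$. The upper bounds in Theorems \ref{thm:USC} and \ref{thm:UIC} apply whenever a second codeword lies at distance at most $2d$, since their proofs use only $L(X,Y)\ge n-d$.

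Three questions remain open. The first is the exact value of $\mu_q(n,d,t)$ for small alphabets beyond the range of Theorem \ref{thm:exact}. By Theorem \ref{thm:main}, it exceeds $\phi_q(n,d,t)$ when $t\ge n-1$ and $q<n-d+2$. The second is the limit of $B_d(n,q,\USC_t)$ in the window $d=\Theta(\sqrt n)$, $t=(q-1)n+O(\sqrt n)$. The third is the analogue of Corollary \ref{cor:limit} for $\UIC_t$.

\section{Conclusion}

We proved a lower bound on the intersection of two insertion balls in terms of the distance between their centers, and gave distance-dependent bounds on unique decoding for both insertion channels. The intersection bound is exact for all radii when $q\ge n-d+2$, and for all alphabets when $t\le0.09n$. For every fixed alphabet, it determines $B_d(n,q,\USC_t)$ up to $o(1)$ outside the window described above.

\section{Appendix}

\subsection{Proof of Theorem \ref{thm:main}}

We first collect the properties of $\Phi$. It is symmetric in $n_1$ and $n_2$, because $P_N$ is.

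\begin{lemma}\label{lem:phi}
Let $s=n_1+n_2-\ell$.

(a) $\Phi_N(n_1,n_2,\ell)$ equals $P_N(n_1,n_2)$ if $\ell=0$, and equals $V_N(\max(n_1,n_2))$ if $\ell=\min(n_1,n_2)$.

(b) For $\ell\ge1$, we have $\Phi_N(n_1,n_2,\ell)\ge\Phi_N(n_1,n_2,\ell-1)$. The inequality is strict if $N\ge s$.

(c) For $1\le\ell<\min(n_1,n_2)$ and $N\ge1$,
\begin{align*}
\Phi_N(n_1,n_2,\ell)={}&\Phi_{N-1}(n_1-1,n_2,\ell-1)\\
&+\Phi_{N-1}(n_1,n_2-1,\ell)\\
&+(q-2)\Phi_{N-1}(n_1,n_2,\ell).
\end{align*}

(d) Under the hypotheses of (c), the quantity
\begin{align*}
\Delta_N={}&\Phi_{N-1}(n_1-1,n_2-1,\ell-1)\\
&+(q-1)\Phi_{N-1}(n_1,n_2,\ell)-\Phi_N(n_1,n_2,\ell)
\end{align*}
is nonnegative, and it is positive for $N=n_1+n_2-1$.
\end{lemma}

\begin{IEEEproof}
Part (a) follows by substitution.

For (b), note that $V_N(s)-P_N(s,\ell)$ counts the words of length $N$ with at least $s$ zeros and fewer than $\ell$ ones. Replacing $(s,\ell)$ by $(s+1,\ell-1)$ gives a subset of these words. If $N\ge s$, the subset omits $0^{N-j}1^j$ for $j=\min(N-s,\ell-1)$.

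For $m,m_1,m_2\ge1$, Lemma \ref{lem:rec} gives
\begin{equation}\label{eq:V}
V_N(m)=V_{N-1}(m-1)+(q-1)V_{N-1}(m)
\end{equation}
and
\begin{align}
P_N(m_1,m_2)={}&P_{N-1}(m_1-1,m_2)\nonumber\\
&+P_{N-1}(m_1,m_2-1)\nonumber\\
&+(q-2)P_{N-1}(m_1,m_2).\label{eq:P}
\end{align}
In the three terms on the right of (c), the role of $(s,\ell)$ is played by $(s,\ell-1)$, $(s-1,\ell)$ and $(s,\ell)$. So (c) follows from \eqref{eq:V} at $m=s$ and from \eqref{eq:P} at $(n_1,n_2)$ and $(s,\ell)$.

For (d), let $M_N(i,j)$ be the number of words of length $N$ with exactly $i$ zeros and $j$ ones. By \eqref{eq:P} and inclusion-exclusion,
\begin{align*}
&P_{N-1}(m_1-1,m_2-1)+(q-1)P_{N-1}(m_1,m_2)\\
&\qquad-P_N(m_1,m_2)=M_{N-1}(m_1-1,m_2-1).
\end{align*}
The $V$ terms of $\Delta_N$ cancel by \eqref{eq:V}, and therefore
\[ \Delta_N=M_{N-1}(n_1-1,n_2-1)-M_{N-1}(s-1,\ell-1). \]
In both terms the two arguments sum to $k=n_1+n_2-2$. So $\Delta_N=0$ for $N\le k$, while for $N>k$,
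\[ \Delta_N=\tbinom{N-1}{k}(q-2)^{N-1-k}\left[\tbinom k{n_1-1}-\tbinom k{\ell-1}\right]. \]
The bracket is positive because $\ell-1<\min(n_1-1,n_2-1)$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{thm:main}]
By Lemma \ref{lem:phi}(b), including its strict form for the last assertion, we may assume that $\ell=L(X,Y)$. For any two words, define
\[ E_N(X,Y)=Q_N(X,Y)-\Phi_N(|X|,|Y|,L(X,Y)). \]

\textit{The inequality.} We prove $E_N\ge0$ by induction on $N$. If $\ell=\min(n_1,n_2)$, one word contains the other, and $E_N=0$ by Lemma \ref{lem:phi}(a). So let $\ell<\min(n_1,n_2)$. Both terms of $E_0$ vanish, so let $N\ge1$.

If $x_1=y_1$, then $\ell\ge1$ and $L(X',Y')=\ell-1$. Lemmas \ref{lem:rec} and \ref{lem:phi}(d) give
\begin{align}
E_N(X,Y)={}&E_{N-1}(X',Y')\nonumber\\
&+(q-1)E_{N-1}(X,Y)+\Delta_N.\label{eq:match}
\end{align}

If $x_1\ne y_1$, one of $L(X,Y')$ and $L(X',Y)$ equals $\ell$, and the other is at least $\ell-1$. By symmetry, assume that $L(X,Y')=\ell$. Then
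\begin{align}
E_N(X,Y)={}&E_{N-1}(X',Y)+E_{N-1}(X,Y')\nonumber\\
&+(q-2)E_{N-1}(X,Y)+\Gamma_N.\label{eq:mis}
\end{align}
Here $\Gamma_N=0$ if $\ell=0$, by \eqref{eq:P}. If $\ell\ge1$, then by Lemma \ref{lem:phi}(c),
\begin{align*}
\Gamma_N={}&\Phi_{N-1}(n_1-1,n_2,L(X',Y))\\
&-\Phi_{N-1}(n_1-1,n_2,\ell-1),
\end{align*}
which is nonnegative by Lemma \ref{lem:phi}(b). All terms on the right of \eqref{eq:match} and \eqref{eq:mis} are nonnegative, which completes the induction.

\textit{Overlap pairs.} Let $(X,Y)=(ZA,BZ)$ be an $\ell$-overlap pair with $\ell<\min(n_1,n_2)$. Then $x_1\ne y_1$, and $(X,Y')=(ZA,B'Z)$ is an $\ell$-overlap pair. If $\ell\ge1$, then $(X',Y)=(Z'A,(Bz_1)Z')$ is an $(\ell-1)$-overlap pair. If $\ell=0$, then $(X',Y)$ is a $0$-overlap pair. In both cases $\Gamma_N=0$, so \eqref{eq:mis} gives $E_N=0$ by induction on $N$.

\textit{The alphabet size.} Suppose that $\ell<\min(n_1,n_2)$, $N\ge n_1+n_2-1$ and $E_N(X,Y)=0$. We show by induction on $n_1+n_2$ that $(X,Y)$ has exactly $\ell$ coincidences. This is clear for $\ell=0$, so let $\ell\ge1$.

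If $x_1=y_1$, then \eqref{eq:match} and Lemma \ref{lem:phi}(d) give $E_{n_1+n_2-1}(X,Y)>0$, and \eqref{eq:match} carries this to every larger $N$. Hence $x_1\ne y_1$, and we may again assume that $L(X,Y')=\ell$.

Every term on the right of \eqref{eq:mis} is zero. In particular $\Gamma_N=0$, so the strict form of Lemma \ref{lem:phi}(b) gives $L(X',Y)=\ell-1$. By induction, $(X',Y)$ has exactly $\ell-1$ coincidences.

Fix an alignment of a longest common subsequence of $X$ and $Y$. It must match $x_1$ to some $y_j$ with $j\ge2$. Its other $\ell-1$ pairs are then all the coincidences of $(X',Y)$. In particular, $y_1$ is in no coincidence. There are two cases.

If $\ell<n_2-1$, the induction hypothesis applies to $(X,Y')$. That pair has exactly $\ell$ coincidences, and hence so does $(X,Y)$.

If $\ell=n_2-1$, then $j=2$, and every $y_k$ with $k\ge3$ is aligned with a symbol of $X'$. If such a $y_k$ were equal to $x_1$, its partner in $X'$ would equal $y_2$. This would be an additional coincidence of $(X',Y)$. So $x_1$ is in just one coincidence, and the total is again $\ell$.

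Since the aligned pairs are the only coincidences, the $\ell$ aligned letters are distinct. Each word also has an unaligned position, whose letter does not occur in the other word. This gives $\ell+2$ distinct letters.
\end{IEEEproof}

\subsection{Proof of Theorem \ref{thm:asym}}

Write $N=n+t$, $V=V_N(n)$, $\mu=\mu_q(n,d,t)$ and $\phi=\phi_q(n,d,t)$. We have $V_N(n+d)\le\phi\le\mu\le V$.

For $t<(q-1)n$, apply Lemma \ref{lem:tilt} to the pair given by Lemma \ref{lem:pair} with $h=\lfloor0.09n\rfloor$. The function $\ln\cosh(u/2)$ is at least a constant multiple of $\min(u,u^2)$. Hence there is an absolute constant $c_0>0$ such that, for large $n$,
\begin{equation}\label{eq:err}
\frac{\mu-V_N(n+d)}{V}\le4e^{2u\sqrt n-c_0n\min(u,u^2)},
\end{equation}
where
\[ u=\ln\frac{(q-1)n}{t}\ge\frac{(q-1)n-t}{(q-1)n}. \]

\begin{IEEEproof}[Proof of (a)]
By Theorem \ref{thm:exact}, we may assume that $t>0.09n$. Since $u\ge\varepsilon/(q-1)$, the right side of \eqref{eq:err} is at most $e^{-cn}$ for large $n$, where $c=c(q,\varepsilon)>0$.

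Let $d\le0.045n$. The ratio \eqref{eq:ratio} is less than $1$ for $i\ge n$. For $n\le i<n+d$, it is at least $(t-d)/((n+d)q)\ge1/(24q)$. Therefore
\[ \frac{V_N(n+d)}{V}\ge\frac{a_{n+d}}{(t+1)a_n}\ge\frac{(24q)^{-d}}{t+1}. \]
It now suffices to choose $\delta\le0.045$ with $\delta(1+\ln(24q))<c$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of (b)]
By \eqref{eq:Bmu}, we must show that $\mu-\phi=o(V)$. Passing to subsequences, we may assume that $(N-qn)/\sqrt n$ has a limit $\gamma\in[-\infty,\infty]$. Note that $V/q^N=\Pr(\Bin(N,1/q)\ge n)$.

If $\gamma=-\infty$, then $u\sqrt n\to\infty$, and the right side of \eqref{eq:err} tends to $0$.

If $\gamma=+\infty$, then $V/q^N\to1$ by Chebyshev's inequality. By \eqref{eq:both}, $\phi\ge P_N(n,n)\ge2V-q^N=(1-o(1))V$.

Now let $\gamma$ be finite. Then $V/q^N$ tends to a positive limit, and we may assume that $d/\sqrt n$ tends to $0$ or to $\infty$. Each value of $\Bin(N,1/q)$ has probability $O(1/\sqrt n)$. So if $d/\sqrt n\to0$, then $\phi\ge V_N(n+d)=(1-o(1))V$.

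It remains to treat finite $\gamma$ with $d/\sqrt n\to\infty$. Define two infinite words by
\[ x_i=\lfloor(i-1)/d\rfloor\bmod2,\qquad y_i=1-x_i, \]
and let $X,Y$ be their prefixes of length $n$. Since $y_{i+d}=x_i$, we have $L(X,Y)\ge n-d$. Since $X$ starts with $0^d$ and $Y$ starts with $1^d$, a common subsequence must skip the first $d$ symbols of one of them. So $d_L(X,Y)=2d$.

Scan a uniformly random $W=w_1\cdots w_N$ for the two infinite words, and let $\xi_m,\eta_m$ be the pointers after $m$ symbols. Each has distribution $\Bin(m,1/q)$. Let $\zeta_m$ count the times $r\le m$ at which $w_r=1-x_{\xi_{r-1}+1}$. At every step one symbol advances $\xi$ and a different symbol advances $\zeta$. Therefore
\[ \Pr(\xi_N\ge n,\ \zeta_N\ge n)=P_N(n,n)/q^N. \]
The difference $\eta_m-\zeta_m$ is a martingale with increments of absolute value at most $1$. Its next increment is $0$ if $x_{\xi_m+1}=x_{\eta_m+1}$. Hence
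\[ \mathbb E(\eta_N-\zeta_N)^2\le\sum_{m<N}\Pr\big(\lfloor\xi_m/d\rfloor\ne\lfloor\eta_m/d\rfloor\big). \]

Put $\Lambda=(d/\sqrt n)^{1/3}$. The number of $m<N$ for which $m/q$ is within $\Lambda\sqrt n$ of a multiple of $d$ is $O((n/d)\Lambda\sqrt n)=O(n/\Lambda^2)$. For any other $m$, the event in the sum requires one of the pointers to differ from its mean by more than $\Lambda\sqrt n$. This has probability $O(1/\Lambda^2)$. So the sum is $O(n/\Lambda^2)$.

It follows that $|\eta_N-\zeta_N|\le\sqrt{n/\Lambda}$ with probability $1-o(1)$. Also $\Pr(|\zeta_N-n|\le\sqrt{n/\Lambda})=o(1)$, since $\zeta_N\sim\Bin(N,1/q)$. Thus
\begin{align*}
\mu/q^N&\le\Pr(\xi_N\ge n,\ \eta_N\ge n)\\
&\le P_N(n,n)/q^N+o(1)\le\phi/q^N+o(1),
\end{align*}
which completes the proof.
\end{IEEEproof}

\subsection{Proof of Theorem \ref{thm:UICsmall}}

\begin{IEEEproof}
The lower bound on $1-B_d$ is Theorem \ref{thm:UIC}. For the upper bound, let $S=s_1\cdots s_{n+d}$ consist of $1^d0^d$ followed by $n-d$ independent uniform symbols. Let $X$ be its suffix and $Y$ its prefix of length $n$. These words share $s_{d+1}\cdots s_n$, and they start with $0^d$ and $1^d$, so their distance is $2d$. We bound the average of \eqref{eq:mix} over $S$.

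Fix $r\le t$, and scan a uniformly random interleaving of $X$ with $r$ wildcards for $Y$. Call a symbol of $X$ \textit{missed} if it does not advance the pointer. If $i$ symbols of $X$ have been read and the pointer is $j$, the lag is $d+i-j$. Stop the scan when the lag is $0$ or $j=n$. Up to that time, the lag equals $d$ plus the number of misses minus the number of wildcards read.

Suppose that $x_i=s_{d+i}$ is read with $i>d$. The lag is positive, so the sought symbol and the history of the scan depend only on the interleaving and on $s_1,\ldots,s_{d+i-1}$. So $x_i$ is missed with conditional probability $1-1/q$. Using fresh coins after the scan ends, we extend these miss indicators to an i.i.d.\ sequence $\omega_{d+1},\omega_{d+2},\ldots$ that is independent of the interleaving. Let $T_k$ be the index of its $k$th one.

If the interleaving contains $Y$, one of three events occurs.

\textit{1) The lag reaches $0$ with no miss.} The symbol $x_1=0$ is missed if fewer than $d$ wildcards precede it. So the first $d$ symbols are wildcards. This has probability $\binom rd/\binom{n+r}{d}\le\pi_r$.

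\textit{2) The lag reaches $0$ after exactly $k\ge1$ misses.} Put $m=d+k$ and $T=T_{k+1}$. Then $r\ge m$, and either $T>n$ or at least $m$ wildcards precede $x_T$. Label the wildcards at random. Given $T\le n$, a fixed set of $m$ wildcards precedes $x_T$ with probability
\[ \binom{T-1+m}{m}\Big/\binom{n+m}{m}\le\Big(\frac{T+m}{n}\Big)^m. \]
The right side exceeds $1$ if $T>n$. So the event has probability at most $\binom rm\,\mathbb E(T+m)^m/n^m$.

Now $T-d$ is a sum of $k+1\le m$ independent geometric variables with success probability at least $1/2$. Each such variable $g$ has $\mathbb Ee^{g/2}<5$. From $z^m\le2^mm!\,e^{z/2}$ and $d\le m$, we get $\mathbb E(T+m)^m\le m!\,(10e)^m$. The probability is thus at most $(28t/n)^{d+k}$. Its sum over $k\ge1$ is $O((t/n)^{d+1})$.

\textit{3) The pointer reaches $n$ while the lag is positive.} Then at least $n-t$ symbols of $X$ advanced the pointer, and at most $t$ were missed. So at most $t$ of $\omega_{d+1},\ldots,\omega_{n-t}$ equal one. Since $d\le t\le n/100$, Hoeffding's inequality bounds the probability by $e^{-\Omega(n)}$.

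Averaging over $r\sim\Bin(t,1/q)$, we find that some $S$ has failure probability at most
\[ \frac{\binom td}{q^d\binom{n+d}{d}}+O\big((t/n)^{d+1}\big). \]
For fixed $q,d$ and $t\ge d$, the first term is $\Theta((t/n)^d)$, and the theorem follows.
\end{IEEEproof}

\end{document}
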